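# Building Load Control without Foresight: A Tight Θ(log N / log log N) Bound for ON/OFF Fleets

Claude

*Autonomous unpublished manuscript*

**Abstract.** A fleet of air conditioners that absorbs solar photovoltaic (PV) generation is usually scheduled one period at a time. We determine, up to a constant factor, how much absorption capacity this can lose relative to a multi-period schedule with perfect foresight. We consider $N$ ON/OFF units of comparable power rating, with heterogeneous first-order thermal dynamics in the cooling season. We assume that each room starts in the warm half of its comfort band, that one ON period cools it by at most a quarter of the band, and that the disturbances follow a common weather pattern up to a constant factor. We give a deterministic single-period controller that always maintains comfort. It meets every load requirement whenever a clairvoyant schedule could meet requirements that are larger by a factor $O(\log N/\log\log N)$, independent of the horizon and the thermal time constants. The order is optimal in the worst case, even among controllers that use fractional modes, randomization, or any fixed look-ahead. Sequentially minimizing discomfort and switching cost can lose a factor of order $\sqrt N$. The results apply to individual distributionally robust chance constraints on PV absorption. They are asymptotic, and the constant in the upper bound is large.

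## 1. Introduction

The thermal mass of buildings is an inexpensive place to put surplus solar energy. An aggregator can run heating, ventilation, and air conditioning (HVAC) units when PV output is high, provided that every room stays within its comfort band. A building that is cooled now has less room to be cooled later. The right choice of buildings therefore depends on future PV output.

Zhang and Dong (2021) model this building load control problem with one distributionally robust chance constraint per period and solve the resulting single-period models in sequence. They justify this by earlier computations in which single-period and multi-period models gave similar solutions. Their own experiments use identical buildings. This paper asks what happens for heterogeneous buildings: how much is necessarily lost by deciding one period at a time, and which rule loses the least?

### 1.1. Relevant Literature

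Hao et al. (2015) bound the flexibility of thermal loads by inner and outer virtual batteries. Al Taha et al. (2023) and Elsaadany and Almassalkhi (2026) construct implementable aggregate models for heterogeneous storage. Such models identify signals that a fleet can follow, but they can be conservative when the devices differ.

Foresight is unnecessary for stores that are only discharged (Evans et al. 2019) and in some further cases (Zachary et al. 2021). For deferrable loads, Subramanian et al. (2012) show that an optimal causal policy need not exist, and Madjidian et al. (2016) quantify the resulting trade-offs. Li et al. (2019) introduce the price of causality for resource procurement, which is the closest published notion to ours. We know of no published matching bounds in the fleet size for heterogeneous ON/OFF thermal loads.

We borrow three ideas.

- Chen et al. (2015, 2018) divide a job's budget into ranked accounts for online machine minimization. Their analysis loses a logarithm, which Im et al. (2017) reduce to a double logarithm. We use ranked accounts for a covering problem and give an induction that loses no factor depending on the number of accounts.
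- Our pooling step adapts the geometric grouping of Karmarkar and Karp (1982).
- Our rounding step is of chairman-assignment type (Tijdeman 1980). Its invariant is of the kind used for the variable-processor cup game by Kuszmaul and Westover (2021).

Our lower bound uses rising demand with an unknown stopping time, a device also used in online peak shaving (Bar-Noy et al. 2008).

### 1.2. Summary of Main Contributions

Under Assumptions 1 and 2 below, we obtain the following results.

1. We construct a deterministic ON/OFF controller whose loss factor is $O(\kappa\log N/\log\log N)$, where $\kappa$ measures the departure from a common weather pattern. Its shortfall is bounded in terms of the clairvoyant's on every requirement sequence (Theorem 1).
2. We prove a lower bound of order $\log N/\log\log N$ with $\kappa=1$. It allows fractional modes, randomization, and any fixed look-ahead (Theorem 2). Thus none of these improves the worst-case order.
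3. We show that the sequential single-period models of Zhang and Dong (2021) can lose a factor of order $\sqrt N$ on heterogeneous fleets (Proposition 1).

Section 2 gives the model and the main guarantee. Section 3 constructs and analyzes the controller. Section 4 presents the lower bounds, whose proofs are in the appendices. Section 5 concludes.

## 2. Model Formulation

### 2.1. Thermal Model

There are at most $N$ buildings, indexed by $\ell$, and periods $t=1,\dots,T$. Room temperatures follow

$$
x_{t,\ell}=A_\ell x_{t-1,\ell}+(1-A_\ell)\theta_{t,\ell}-b_\ell u_{t,\ell}, \tag{1}
$$

where $\theta_{t,\ell}$ is the effective outdoor temperature and $u_{t,\ell}\in\{0,1\}$ is the mode. With $\theta_{t,\ell}$ constant in $t$, this is the model of Zhang and Dong (2021). A *relaxed* schedule allows $u_{t,\ell}\in[0,1]$. A schedule is *comfortable* if $x^{\min}_\ell\le x_{t,\ell}\le x^{\max}_\ell$ for all $t$ and $\ell$. Write

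$$
\delta_\ell=x^{\max}_\ell-x^{\min}_\ell,\qquad \rho_{t,\ell}=(1-A_\ell)(\theta_{t,\ell}-x^{\min}_\ell),\qquad U_t=\sum_\ell u_{t,\ell}.
$$

Here $\rho_{t,\ell}$ is the largest amount by which a comfortable room can warm up in period $t$.

**Assumption 1.** For all $\ell$ and $t$:

- (a) $0\le A_\ell<1$ and $0<b_\ell\le\delta_\ell/4$;
- (b) $x^{\max}_\ell-\delta_\ell/2\le x_{0,\ell}\le x^{\max}_\ell$;
- (c) $x^{\max}_\ell\le\theta_{t,\ell}\le x^{\max}_\ell+b_\ell/(1-A_\ell)$.

Part (c) says that it is the cooling season and that each unit is strong enough for its building. The data of Zhang and Dong (2021) satisfy (a) and (b). They satisfy (c) for effective outdoor temperatures between 24.5°C and 100°C.

**Assumption 2.** There are known constants $g_\ell>0$, a weather signal $w_t>0$ observed in period $t$, and a number $\kappa\ge1$ such that $g_\ell w_t\le\rho_{t,\ell}\le\kappa g_\ell w_t$ for all $\ell$ and $t$.

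We can take $\kappa=1$ if the disturbances are constant in time. We can also take $\kappa=1$ if the buildings share a comfort band and an arbitrarily varying effective outdoor temperature. For building-specific disturbances, the choice $w_t=1$, $g_\ell=(1-A_\ell)\delta_\ell$ gives $\kappa=\max_{t,\ell}(\theta_{t,\ell}-x_\ell^{\min})/\delta_\ell$.

### 2.2. Chance-Constrained Formulation

Let the power ratings satisfy $P\le P_\ell\le rP$, and let $\xi_t$ be the total PV output. At the start of period $t$, the operator has an ambiguity set $\mathcal D_t$ and a risk level $\alpha_t\in(0,1)$, and requires

$$
\inf_{\mathbb P\in\mathcal D_t}\mathbb P\Big(\sum_\ell P_\ell u_{t,\ell}\ge\xi_t\Big)\ge1-\alpha_t. \tag{2}
$$

Let $q_t$ be the supremum over $\mathcal D_t$ of the lower $(1-\alpha_t)$-quantile of $\xi_t$, assumed finite. Then (2) is equivalent to $\sum_\ell P_\ell u_{t,\ell}\ge q_t$. It is therefore implied by

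$$
U_t\ge d_t:=\max\{0,\lceil q_t/P\rceil\},
$$

and is equivalent to this inequality when $r=1$. We call $d_t$ the *requirement*. Below, $(d_t)$ is an arbitrary sequence of nonnegative integers, so both the ambiguity set and the risk level may be adjusted over time.

### 2.3. Single-Period versus Multi-Period Control

A *single-period controller* chooses $u_t$ from the fleet data and from the requirements and weather of periods $1,\dots,t$. It is *$K$-competitive* if it has two properties:

- its schedule is always comfortable;
- it achieves $U_t\ge d_t$ for all $t$ whenever some comfortable relaxed schedule $u^*$ has $U^*_t\ge Kd_t$ for all $t$.

**Theorem 1.** *There is an absolute constant $C$ with the following property. Let $N\ge16$ and let Assumptions 1 and 2 hold. There are a number $K\le C\kappa\ln N/\ln\ln N$ and a deterministic ON/OFF single-period controller that is always comfortable and satisfies*

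$$
\sum_{t=1}^T(d_t-U_t)_+\le C\sum_{t=1}^T\Big(d_t-\frac{U^*_t}{K}\Big)_+ \tag{3}
$$

*for every requirement sequence and every comfortable relaxed schedule $u^*$. In particular, the controller is $K$-competitive. It uses $O(N^2\sqrt{\log N})$ arithmetic operations per period.*

**Corollary 1.** *In the setting of Theorem 1, suppose that no $q_t$ lies in $(0,P)$. Suppose also that some comfortable relaxed schedule satisfies all the constraints (2) with $\xi_t$ replaced by $2rK\xi_t$. Then the controller satisfies (2) in every period.*

*Proof.* If $q_t\ge P$, that schedule has $U_t^*\ge 2Kq_t/P\ge Kd_t$. Otherwise $d_t=0$. Apply (3). ∎

## 3. A Single-Period Controller

We first replace the thermal dynamics by budgets that renew on nested time windows. We then cover the requirements fractionally, and finally convert the fractional loads into ON/OFF decisions.

### 3.1. From Comfort Bands to Budgets

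Let $\Omega_t=\sum_{\tau\le t}w_\tau$. For each building, choose $L_\ell\in\{2^k:k\in\mathbb Z\}$ with

$$
\delta_\ell/2\le g_\ell L_\ell<\delta_\ell .
$$

The *windows* of building $\ell$ are the maximal intervals of periods on which $\lfloor\Omega_t/L_\ell\rfloor$ is constant. The start of a window can be recognized without foresight. If $L_\ell\le L_{\ell'}$, each window of $\ell$ lies inside a window of $\ell'$.

The controller sends commands $\hat u_{t,\ell}$. A building follows its command unless this would give $x_{t,\ell}>x^{\max}_\ell$. In that case its thermostat overrides the command and sets $u_{t,\ell}=1$. Overrides only increase $U_t$.

**Lemma 1.** *Fix a building and omit its index.*

*(i) If the commands lie in $[0,1]$ and sum to at most $\delta/(4b)$ over each window, then the building stays comfortable.*

*(ii) Every comfortable relaxed schedule has $\sum_{t\in W}u^*_t\le(5/4+\kappa)\delta/b$ for each window $W$.*

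*Proof.* (i) An interval $[t_0,t]$ meets at most $2+(\Omega_t-\Omega_{t_0})/L$ windows. Since $L\ge\delta/(2g)$,

$$
b\sum_{\tau=t_0}^t\hat u_\tau\le\frac\delta2+\frac g2(\Omega_t-\Omega_{t_0})\le\frac\delta2+\frac12\sum_{\tau=t_0}^t\rho_\tau. \tag{4}
$$

Let $z_t=x^{\max}-x_t$, so that $z_t=Az_{t-1}+bu_t-(1-A)(\theta_t-x^{\max})$. Assumption 1(c) and the thermostat give $z_t\ge0$. After an override, $z_t<b\le\delta/4$.

Suppose that $z_t>\delta/2$. Since $z_0\le\delta/2$, there is $t_0\le t$ with $z_{t_0-1}\le\delta/2$ and $z_\tau>\delta/2$ for all $\tau\in[t_0,t]$. No override occurs in this interval. Hence, for each such $\tau$,

$$
z_\tau-\frac\delta2=A\Big(z_{\tau-1}-\frac\delta2\Big)+b\hat u_\tau-(1-A)\Big(\theta_\tau-x^{\max}+\frac\delta2\Big)
\le\Big(z_{\tau-1}-\frac\delta2\Big)_++b\hat u_\tau-\frac{\rho_\tau}2 .
$$

Summing and using (4) gives $z_t\le\delta$.

(ii) By (1), $bu^*_\tau\le x_{\tau-1}-x_\tau+\rho_\tau$. Let $W=[t_0,t]$. Summing over $\tau=t_0+1,\dots,t$ gives at most $\delta+\kappa gL\le(1+\kappa)\delta$. Period $t_0$ adds at most $b\le\delta/4$. ∎

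Let $s_\ell\in\{1,2,4,\dots\}$ be the largest power of two not exceeding $\delta_\ell/(4b_\ell)$, and put $\gamma=10+8\kappa$. By Lemma 1, the controller may command building $\ell$ ON $s_\ell$ times per window. Since $s_\ell>\delta_\ell/(8b_\ell)$, no comfortable schedule uses more than $\gamma s_\ell$ per window.

### 3.2. The Slot Rule

Consider abstract *servers* $j=1,\dots,J$. Each has a partition of the periods into windows, and the partition of server $j$ refines that of server $j+1$. Server $j$ may supply at most $1$ per period and at most $c_j$ per window. Demands $D_t\in[0,m]$ arrive one at a time, where $m$ is a positive integer.

Each server keeps $m$ accounts, and each account is reset to $c_j/m$ when one of the server's windows begins. The demand is cut into $m$ equal *slots*. Let $v_j(t,y)$ be the part of slot $y$ that is still unserved after servers $1,\dots,j$. Set $v_0(t,y)=D_t/m$ for $1\le y\le m$, and $v_j(t,0)=0$ for all $j$. For $j=1,\dots,J$, server $j$ pays

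$$
f_j(t,y)=\min\{\,v_{j-1}(t,y)-v_{j-1}(t,y-1),\ \text{balance of account } y\,\} \tag{5}
$$

from account $y$ into slot $y$. We then set $v_j(t,y)=v_{j-1}(t,y)-f_j(t,y)$.

By induction, $v_{j-1}(t,y-1)\le v_j(t,y)\le v_{j-1}(t,y)$, so $v_j(t,\cdot)$ is nondecreasing and all payments are nonnegative. The supply $\phi_{t,j}=\sum_yf_j(t,y)$ is at most $v_{j-1}(t,m)\le1$. Its sum over a window is at most $c_j$. Thus the rule respects both limits.

**Lemma 2.** *Let $\lambda,\beta>0$. Let $a_{t,j}\in[0,\beta]$ satisfy $\sum_{t\in W}a_{t,j}\le\lambda c_j$ for every window $W$ of server $j$. Then*

$$
\lambda\sum_t\Big(D_t-\sum_j\phi_{t,j}\Big)\le\sum_t\Big(\lambda D_t+(m-1)\beta-\sum_ja_{t,j}\Big)_+ . \tag{6}
$$

*Proof.* Define

$$
G_j(t,y)=\Big(\lambda D_t+(y-1)\beta-\sum_{i\le j}a_{t,i}\Big)_+ .
$$

We show by induction on $j$ that, for every window $W$ of server $j$ and every $y\in\{1,\dots,m\}$,

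$$
\lambda m\sum_{t\in W}v_j(t,y)\le\sum_{t\in W}G_j(t,y). \tag{7}
$$

For $j=0$, take single periods as windows. Then (7) is immediate. For $j\ge1$, the window $W$ is a union of windows of server $j-1$. Hence (7) holds on $W$ with $j-1$ in place of $j$, for every $y$. There are two cases.

*Account $y$ is emptied during $W$.* In passing from $j-1$ to $j$, the left side of (7) falls by exactly $\lambda c_j$. The right side falls by at most $\sum_{t\in W}a_{t,j}\le\lambda c_j$.

*Account $y$ is never emptied during $W$.* By (5), $v_j(t,y)=v_{j-1}(t,y-1)$ throughout $W$. If $y=1$, the left side of (7) is zero. If $y>1$, it is at most $\sum_{t\in W}G_{j-1}(t,y-1)$. Since $a_{t,j}\le\beta$, we have $G_{j-1}(t,y-1)\le G_j(t,y)$.

This proves (7). The unserved demand in period $t$ is $\sum_yv_J(t,y)\le m\,v_J(t,m)$. Summing (7) with $j=J$ and $y=m$ over the windows of server $J$ gives (6). ∎

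### 3.3. Pooling and Rounding

Fractional supplies can be rounded online, with an error that grows with the number of recipients.

**Lemma 3.** *Let the vectors $\psi_t\in[0,1]^H$ have integer coordinate sums $k_t$. Start from $e_0=0$. In period $t$, select the $k_t$ largest coordinates of $e_{t-1}+\psi_t$, and subtract $1$ from each of them to obtain $e_t$. Then $\|e_t\|_\infty\le H-1$ for all $t$.*

*Proof.* Let $S_j$ be the sum of the $j$ largest coordinates of $e_t$, so that $S_0=S_H=0$. We claim that $S_j\le j(H-j)$ for all $j$. The cases $j=1$ and $j=H-1$ give the lemma.

Consider the first period in which the claim fails, and let $j$ maximize $S_j-j(H-j)$. Then $0<j<H$. Comparison with $j-1$ and $j+1$ shows that the $j$th largest coordinate is at least $H-2j+1$ and the next is at most $H-2j-1$.

Because this gap exceeds $1$, the set $I$ of the $j$ largest coordinates also strictly preceded all others before the subtraction. So $\min\{j,k_t\}\ge\sum_{i\in I}\psi_{t,i}$ members of $I$ were selected. It follows that $S_j\le\sum_{i\in I}e_{t-1,i}\le j(H-j)$, a contradiction. ∎

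A single building may have $s_\ell=1$ and cannot absorb such an error. We therefore combine buildings into pools, in such a way that few pools have a small budget.

**Pools.** For each value $s$, sort the buildings with $s_\ell=s$ by nondecreasing $L_\ell$. Cut this list into consecutive blocks of sizes $1,2,4,\dots$, of which the last may be incomplete. The complete blocks are the *pools*. A pool of size $p$ has *capacity* $E=ps$ and uses the windows of its last member.

ON commands for a pool go to its members in cyclic order. Suppose that the pool receives at most $p$ commands per period and at most $E$ per window. Then each member receives at most one command per period and at most $s$ per pool window. The member's own windows lie inside the pool's, so Lemma 1(i) applies.

**Representation.** In the analysis, each pool *represents* the buildings of the next block in its list. The first pool of a list also represents its own single member. Thus:

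- every building is represented by exactly one pool;
- a pool of size $p$ represents at most $3p$ buildings, all with the same budget $s$;
- each window of a pool lies inside a window of every building that it represents.

**Groups.** Each pair $(p,s)$ occurs at most once. Hence at most $k+1$ pools have capacity $2^k$, and together they have fewer than $2^{k+1}$ members. For $X\ge2$, it follows that at most $\lceil\log_2X\rceil^2$ pools have capacity below $X$, and together they have fewer than $4X$ members. Put

$$
E_1=4N,\qquad E_2=4\lceil\log_2E_1\rceil^2,\qquad E_3=4\lceil\log_2E_2\rceil^2 .
$$

Assign each pool to the first group $i\in\{1,2,3\}$ for which its capacity is at least $E_i$. A pool that belongs to no group is *idle* and receives no commands. The counts above give two facts.

- **(F1)** Group $i$ contains at most $E_i/4$ pools, each of capacity at least $E_i$.
- **(F2)** The idle pools represent fewer than $12E_3$ buildings.

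### 3.4. The Controller and Its Guarantee

Let $R=\lceil\sqrt{\ln N}\,\rceil$ and $n=\lfloor\log_RN\rfloor+1$, so that $R^n>N$. A period with $1\le d_t\le N$ has *level* $k\in\{1,\dots,n\}$ if $R^{k-1}\le d_t<R^k$. In all other periods, no ON commands are sent.

Replace each non-idle pool $(p,s)$ by $p$ servers with the pool's windows, and order all servers from the finest windows to the coarsest. For each level $k$, keep a separate copy of the slot rule, with $m=4R^k$ and budgets $c_j=s/(2n)$. In a period of level $k$, the controller takes three steps.

1. Run copy $k$ with demand $D_t=4d_t$. For each pool, let $\Phi\in[0,p]$ be the total supply of its servers.
2. Write $\Phi=\min\{\lfloor\Phi\rfloor,p-1\}+\psi$, with remainder $\psi\in[0,1]$. Within each group, scale the remainders down by a common factor so that their sum becomes its floor. Apply the rule of Lemma 3 to them, keeping one error vector per group.
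3. Send each pool $\min\{\lfloor\Phi\rfloor,p-1\}$ ON commands, and one more if it was selected.

*Proof of Theorem 1.* We first check comfort. A pool receives at most $p$ commands per period. Over one of its windows, the values $\Phi$ from all levels sum to at most $np\cdot s/(2n)=E/2$. If its group has $H$ pools, Lemma 3 shows that rounding adds at most $2(H-1)$ commands over any interval. By (F1), this is at most $E/2$. So the pool receives at most $E$ commands per window. Buildings that receive no ON commands satisfy Lemma 1(i) trivially. Hence the schedule is comfortable.

Next we bound the shortfall. For a period that has a level, let $\sigma_t\ge0$ be the demand left unserved in Step 1. Step 2 loses less than $1$ in each of the three groups. Therefore

$$
U_t\ge4d_t-\sigma_t-3\ge d_t-\sigma_t .
$$

Fix a comfortable relaxed schedule $u^*$. For a server $j$ of a pool of size $p$, let $a_{t,j}$ be $1/p$ times the sum of $u^*_{t,\ell}$ over the buildings that the pool represents. Then $a_{t,j}\le3$. By Lemma 1(ii), its sum over a window of the pool is at most $3\gamma s=\lambda c_j$, where $\lambda=6\gamma n$. By (F2),

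$$
\sum_ja_{t,j}\ge U^*_t-12E_3 .
$$

Apply Lemma 2 with $\beta=3$ to the periods of level $k$. In these periods, $3m\le12Rd_t$ and $12E_3\le12E_3d_t$. With

$$
K=24\gamma n+12R+12E_3,
$$

we obtain

$$
\lambda\sum_{t\text{ of level }k}(d_t-U_t)_+\le\sum_{t\text{ of level }k}(Kd_t-U^*_t)_+ .
$$

In a period with $d_t>N$, we have $Kd_t-U_t^*\ge(K-1)d_t\ge\lambda d_t$, so the same inequality holds for that period alone. Periods with $d_t=0$ contribute nothing. Summing gives (3) with $K/\lambda$ in place of $C$.

Now $n=\Theta(\ln N/\ln\ln N)$, while $R=O(\sqrt{\ln N})$ and $E_3=O((\ln\ln N)^2)$ are both $O(n)$. Hence $K/\lambda=O(1)$ and $K=O(\kappa\ln N/\ln\ln N)$. Finally, there are at most $N$ servers, each with $O(RN)$ accounts over all levels. This gives the operation count. ∎

**Remark 1.** For relaxed control, pooling and rounding are unnecessary. Let $R\ge2$, $n\ge1$, and $d_{\min}\ge1$ be integers such that all positive requirements lie in $[d_{\min},d_{\min}R^n)$. Treat each building as a server with budget $\delta_\ell/(4b_\ell n)$ per level, and use $m=d_{\min}R^k$ for requirements in $[d_{\min}R^{k-1},d_{\min}R^k)$. Lemmas 1 and 2 then give the competitive ratio $(5+4\kappa)n+R$. This does not depend on $N$ when the requirements have a known bounded range.

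## 4. Lower Bounds

### 4.1. Arbitrary Controllers

A controller has *look-ahead* $h$ if it also sees $d_{t+1},\dots,d_{t+h}$ when choosing $u_t$. This includes model predictive control with exact forecasts over $h$ periods.

**Theorem 2.** *For all integers $K,h\ge1$, there are a horizon $T$ and a fleet of at most $2K(60K)^{7K}$ buildings for which no relaxed controller with look-ahead $h$ is $K$-competitive. The fleet has equal ratings, a common comfort band, and constant weather, and it satisfies Assumptions 1 and 2 with $\kappa=1$. The conclusion holds even if the benchmark $u^*$ must be an ON/OFF schedule.*

*Proof.* See Appendix A. ∎

The theorem also excludes randomized controllers that maintain comfort and meet the requirements in expectation. By the linearity of (1), the mean of such a controller is a relaxed controller with the same guarantees.

**Corollary 2.** *Fix $\kappa\ge1$. Over fleets of at most $N$ buildings satisfying Assumptions 1 and 2, the best worst-case competitive ratio is $\Theta(\log N/\log\log N)$. This holds for deterministic ON/OFF single-period controllers, and also for relaxed controllers with any fixed look-ahead.*

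*Proof.* Theorem 1 gives the upper bound. The largest $K$ with $2K(60K)^{7K}\le N$ is $(1/7+o(1))\ln N/\ln\ln N$, so Theorem 2 gives the lower bound. ∎

### 4.2. Sequential Cost Minimization

Take equal ratings, equal cost coefficients, and the set-point $x_{\rm ref}$ at the middle of the band, as in the experiments of Zhang and Dong (2021). Their single-period model with a fixed risk level is then

$$
\min\Big\{\sum_\ell|x_{t,\ell}-x_{\rm ref}|+\sum_\ell u_{t,\ell}\ :\ (1),\ \ x^{\min}\le x_{t,\ell}\le x^{\max},\ \ U_t\ge d_t,\ \ u_{t,\ell}\in\{0,1\}\Big\}. \tag{8}
$$

**Proposition 1.** *For every integer $K\ge1$, there are a fleet of at most $7K^2$ buildings satisfying Assumptions 1 and 2 with $\kappa=1$, and a requirement sequence, with the following property. A comfortable ON/OFF schedule achieves $U_t^*\ge Kd_t$ for all $t$, yet solving (8) in sequence reaches an infeasible problem, however ties are broken.*

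*Proof.* See Appendix B. ∎

## 5. Conclusions

Under Assumptions 1 and 2 with bounded $\kappa$, deciding one period at a time costs a heterogeneous fleet a worst-case factor of order $\log N/\log\log N$ in absorption capacity. A deterministic ON/OFF controller attains this order. Fractional modes and fixed look-ahead do not improve it, and sequential cost minimization can be exponentially worse.

The results have limits. The constant in Theorem 1 is too large to give a useful guarantee for a fleet of 100 buildings. The guarantee concerns comfort bands and unmet load requirements, and it does not bound discomfort or switching costs. We also do not treat minimum run times or exact two-sided tracking.

## Appendix A. Proof of Theorem 2

**The fleet.** Let $n=7K$, $R=60K$, $V=hR^n$, and $T=2VR^n$. Every building has band $[0,1]$, outdoor temperature $\theta\equiv1$, and $x_0=1$. There are $n$ types:

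| Type | Number of buildings | $b$ | $1-A$ |
|---|---|---|---|
| $0$ | $KR^n$ | $1/(4h)$ | $1/V$ |
| $i=1,\dots,n-1$ | $KR^i$ | $1/(2hR^{2(n-i)})$ | $1/T$ |

The fleet has at most $2KR^n$ buildings and satisfies both assumptions. With $z=1-x$, the dynamics are $z_t=Az_{t-1}+bu_t$, and comfort means $z_t\le1$. Over any interval $I$, a comfortable building therefore satisfies

$$
b\sum_{t\in I}u_t\le1+(1-A)|I|. \tag{9}
$$

**The requirements.** Suppose that a $K$-competitive controller exists. Divide the horizon into $R^n$ rounds of $2V$ periods. *Burst* $i$, for $1\le i\le n$, consists of $2hR^{n-i}$ consecutive periods with requirement $R^i$. The requirements in its first half sum to $V$.

Each round begins with bursts $1,2,\dots$ in succession. Burst $i$ is the last of its round if type $0$ supplies a total of at most $5V/7$ during its first half. The remaining requirements of the round are then zero. This rule is compatible with look-ahead $h$, because during the first half of a burst the controller sees nothing beyond that burst.

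The bursts of a round occupy at most $4V/R$ periods. By (9), each type-0 building supplies at most $4h(1+4/R)\le5h$ during them. So type $0$ supplies at most $5KV=n\cdot5V/7$ in total. Hence every round stops at some burst $i\le n$.

**Counting rounds.** Consider a round that stops at burst $i$, and suppose that the controller meets the requirements in the first half of that burst. During this half, types $1,\dots,i-1$ supply at most

$$
2KR^{i-1}\cdot hR^{n-i}=2KV/R\le V/7 .
$$

So the types with index at least $i$ supply at least $V/7$.

By (9), type $j\ge1$ supplies at most $KR^j\cdot4hR^{2(n-j)}=4KR^{n-j}V$ over the entire horizon. The types with index at least $i$ therefore supply at most $8KR^{n-i}V$ in total. As long as the controller has met the requirements in all first halves, it follows for $1\le i\le n$ that

$$
\#\{\text{rounds that have stopped at burst } i\text{ or later}\}\le56KR^{n-i}<R^{n-i+1}. \tag{10}
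$$

**The controller must meet every first half.** We argue by induction over the bursts presented. Consider the sequence up to the end of the current burst, followed by zeros. We construct a comfortable ON/OFF schedule that meets $K$ times this sequence.

In each round, including the current one, serve the last burst with type $0$. If this is burst $i$, run $R^{n-i}$ disjoint sets of $KR^i$ buildings in turn, each for $2h$ periods. This raises a building's $z$ by at most $1/2$ per round. At least $V$ idle periods separate the bursts of consecutive rounds, and $A^V\le e^{-1}$. Hence $z\le\frac12(1-e^{-1})^{-1}<1$.

Serve each other burst $i$ by turning on all buildings of type $i$. This happens only in rounds that contain burst $i+1$. By the induction hypothesis and (10), fewer than $R^{n-i}$ earlier rounds do so. Including the current round, each type-$i$ building is thus ON for at most $R^{n-i}\cdot2hR^{n-i}=1/b$ periods, and $z\le1$.

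The controller must therefore meet every requirement of this truncated sequence. Until the middle of the current burst, it cannot distinguish the truncated sequence from the actual one. So it meets the first half of the current burst, which completes the induction.

Thus (10) holds at the end of the horizon. For $i=1$, it says that there are fewer than $R^n$ rounds, a contradiction. ∎

## Appendix B. Proof of Proposition 1

**The instance.** Let $k=3K^2$, $S=20K$, and $\varepsilon=1/(20(2k+S))$. A round consists of $\lceil3/\varepsilon\rceil$ periods with requirement $0$, then $2k$ periods with requirement $1$, and then one *peak* period with requirement $2K$. There are $k(S+1)+1$ rounds, followed by $S$ final periods with requirement $3K$. Let $T$ be the total length.

Every building has band $[0,1]$, $\theta\equiv1$, and $x_0=x_{\rm ref}=1/2$. There are three types:

| Type | Number of buildings | $b$ | $1-A$ |
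|---|---|---|---|
| heavy | $K$ | $1/(2T)$ | $1/T$ |
| medium | $k$ | $1/(2S)$ | $1/(2ST)$ |
| fast | $k$ | $1/4$ | $\varepsilon$ |

This fleet has $K+6K^2\le7K^2$ buildings and satisfies both assumptions. After the idle part of a round, every fast building has temperature at least $1-e^{-3}>0.95$.

**The multi-period schedule.** Use all heavy buildings when the requirement is $1$, use $2K^2$ fast buildings at each peak, and use all medium buildings in the final periods. A heavy or medium building is cooled by at most $1/2$ in total. A fast building runs at most once per round. So the schedule is comfortable and achieves $U_t^*\ge Kd_t$.

**The sequential solution.** Suppose that every problem (8) is feasible. The upper comfort bound never forces a unit ON, and each ON decision raises the objective by at least $3/4$. Call a building *available* if it can run without leaving its band. Problem (8) then turns on exactly $d_t$ available buildings, namely those whose discomfort $|x-x_{\rm ref}|$ increases least.

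For heavy and medium buildings, this increase lies in $[-1/40,1/40]$. For a fast building that would reach temperature $\hat x$ if left OFF, the increase is $|\hat x-3/4|-|\hat x-1/2|$. There are two relevant cases during the active part of a round.

- If the building has run at most once in the round, then $\hat x\ge0.7$ and the increase is at most $-0.15$.
- If it has run twice, then $\hat x\le1/2+\varepsilon(2k+1)\le0.55$ and the increase is at least $0.15$.

The $2k$ periods with requirement $1$ therefore use each fast building exactly twice. At the peak, the fast buildings rank last. Consequently, at least $K$ medium buildings run at the peak whenever at least $K$ of them are available.

A medium building warms by at most its own $b$ over the whole horizon, so it runs at most $S+1$ times. Since there are more than $k(S+1)$ rounds, fewer than $K$ medium buildings are available at some peak. Each of the others has $\hat x<b$ at that time and can run at most once afterwards.

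During the final $S$ periods, a fast building runs at most $\lfloor4(1+\varepsilon S)\rfloor=4$ times. The total supply in these periods is thus at most

$$
KS+(K-1)S+k+4k<2KS+15K^2<3KS .
$$

This is less than the total requirement, a contradiction. ∎
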